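# A Short Proof of the Main Functor Normal Form Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A Parametrized Bayes net expresses a recursive dependency by using the same functor in several nodes. Schulte, Khosravi and Man showed that a stratified net, whose nodes contain neither constants nor repeated variables, can be rewritten so that at most one node per functor has parents while its ground graphs stay the same. Their proof transforms the net level by level. We give a proof that makes a single substitution in each edge, with no induction and no ordering of nodes or functors. It keeps the two conditions on nodes and does not need stratification. The idea is to give each functor new variables of its own. We also show that new variables are sometimes unavoidable, and that they can be avoided when levels increase strictly along all edges between different functors.

## 1 Introduction: Recursive Dependencies and Main Functor Nodes

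In relational data, an attribute of one individual often carries information about the same attribute of another. A Parametrized Bayes net [2] records such a *recursive dependency* with an edge like $Smokes(X) \to Smokes(Y)$. The net now has two nodes for smoking, and a further predictor, such as age, could be attached to either one. Schulte, Khosravi and Man [1] remove this duplication by allowing parents for only one node of each functor, its *main node*. Their normal form theorem [1, Theorem 1] justifies the restriction: every stratified net, without constants or repeated variables in its nodes, has the same ground graphs as some net that obeys it.

A proof of the theorem has two tasks.

(1) Each edge must be redirected to a main node without changing its ground instances. A change of variables does this.

(2) The resulting graph must be acyclic, so that it is again a Bayes net. This is the difficult part. The proof in [1] goes through the functors in order of level. For each functor it sorts the nodes topologically, moves their incoming edges to the last node, and argues from stratification that the intermediate graph has no cycle.

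We choose the main nodes so that the first task also settles the second. If each main node has variables of its own, then after redirection *no main node that contains a variable has a child*. The other nodes have no parents. A cycle could therefore use only variable-free nodes, and the edges between those have not changed.

*Paper Organization.* Sections 2 and 3 cover earlier work and definitions. Section 4 illustrates the construction, states the results and discusses their scope. Section 5 concludes, and the proofs are collected in Section 6.

*Contributions.* For nets whose nodes contain neither constants nor repeated variables, we give the following.

1. A direct proof of the normal form theorem, without the stratification hypothesis.
2. A variant that uses no new variables and allows any existing nodes to be the main nodes, provided that levels increase strictly along edges between different functors.
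3. Examples showing that without this proviso, new variables can be necessary.

## 2 Related Work

*Normal Forms for Relational Bayes Nets.* Parametrized Bayes nets were introduced by Poole [2]. The main functor form and the normal form theorem are due to Schulte, Khosravi and Man [1], who use them to constrain the search in the learn-and-join algorithm [3]. The step of moving an edge to a main node by changing its variables is also theirs. We know of no earlier proof of the theorem other than their level-by-level argument.

*Normal Forms for Logic Programs.* It is a classical device to rewrite all rules for a predicate so that they have one common head, made of new variables. This is the first step of Clark's completion [4], and it appears in Datalog as rule rectification [5]. Making the variables of different clauses disjoint is known as standardizing apart [6]. Our construction applies these devices to edges. What we add is the observation that together they preserve acyclicity of the net, which makes the argument by levels unnecessary. No result from these sources is assumed in our proofs.

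## 3 Background and Notation

### 3.1 Parametrized Bayes Nets

A **functor** is a function or predicate symbol with a fixed list of argument types, which may be empty. There are infinitely many first-order variables of each type. A **functor node** is an expression $f(\boldsymbol{\tau})$, where $\boldsymbol{\tau}$ is a list of *distinct variables* of the types required by $f$. Nodes thus contain neither constants nor repeated variables. The original theorem makes both assumptions [1, Sec. 8], and Section 4.2 shows that neither can be dropped.

A **Parametrized Bayes net**, or **Bayes net** for short, is a finite directed acyclic graph whose nodes are functor nodes. The normal form theorem concerns only graph structure, so we omit the conditional probability parameters.

A **level mapping** gives each functor a nonnegative integer. Following [1, Definition 1], a net is **stratified** if some level mapping satisfies $level(g) \le level(f)$ for all edges $g(\boldsymbol{\sigma}) \to f(\boldsymbol{\tau})$.

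### 3.2 Ground Graphs and Renaming

A database $\mathcal{D}$ supplies a nonempty population of individuals for each type. A **ground instance** of a node or edge is obtained by replacing each of its variables, at every occurrence, by an individual of the same type. Different variables may receive the same individual. The **ground graph** $\overline{B}$ consists of all ground instances of the nodes and edges of $B$. Its nodes are all the well-typed expressions $f(a_1,\dots,a_k)$ with $f$ a functor of $B$.

A **renaming** of an edge replaces its variables by variables in a one-to-one, type-preserving way. Assignments of individuals to the old variables correspond one-to-one to assignments to the new ones, so *renaming an edge does not change its set of ground instances*. Since a renaming can be undone, *it keeps the two ends of an edge distinct*.

## 4 The Main Functor Node Format Without Stratification

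**Definition 1** ([1, Definition 2]) A Bayes net is in **main functor form** if each of its functors $f$ has a designated node $m_f$, the **main node** for $f$, and only main nodes have parents.

*Example.* The left column below lists the edges of a net adapted from [1, Sec. 4.1]. It is not in main functor form, since both $Smokes(X)$ and $Smokes(Y)$ have parents. Take new main nodes $Smokes(S)$, $Cancer(C)$, $age(A)$ and $Friend(U,V)$. In each edge, replace the variables of the child by those of its main node.

| Original edge | Substitution | New edge |
|---|---|---|
| $age(X) \to Smokes(X)$ | $X \mapsto S$ | $age(S) \to Smokes(S)$ |
| $Smokes(X) \to Smokes(Y)$ | $Y \mapsto S$ | $Smokes(X) \to Smokes(S)$ |
| $Friend(X,Y) \to Smokes(Y)$ | $Y \mapsto S$ | $Friend(X,S) \to Smokes(S)$ |
| $Smokes(Y) \to Cancer(Y)$ | $Y \mapsto C$ | $Smokes(C) \to Cancer(C)$ |

The two edges in each row have the same ground instances. Every new edge ends at a main node and none starts at one, so the new graph is acyclic. The same construction proves the general result; see Section 6.

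**Theorem 1** *Let $B$ be a Bayes net, stratified or not, whose nodes contain neither constants nor repeated variables. There is a Bayes net $B'$ in main functor form such that $\overline{B'} = \overline{B}$ for every database $\mathcal{D}$.*

This includes Theorem 1 of [1]. The construction never increases the number of edges. It also leaves the functors at the ends of each edge unchanged, so any level mapping that stratifies $B$ stratifies $B'$.

### 4.1 Stratification and New Variables

The proof in [1] selects its main nodes from nodes that are already present, and this is where it needs levels. It uses the property that a parent either has the same functor as its child or has a strictly lower level. We give this property a name.

**Definition 2** A Bayes net is **ordered** if some level mapping satisfies $level(g) < level(f)$ for all edges $g(\boldsymbol{\sigma}) \to f(\boldsymbol{\tau})$ with $g \ne f$.

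For ordered nets, the original variables suffice. The proof again makes one substitution per edge, and the main nodes need not be found by sorting.

**Proposition 1** *Let $B$ be an ordered Bayes net whose nodes contain neither constants nor repeated variables. For each functor $f$ of $B$, choose any node $m_f$ of $B$ with that functor. Then the net $B'$ of Theorem 1 can be chosen to have these main nodes and to use only variables of $B$.*

Being ordered is a stronger condition than being stratified as defined in [1]. Indeed, a constant level mapping satisfies the weak inequality in every net. The next result shows that the difference matters.

**Proposition 2** *For each $n \ge 2$ there is a stratified Bayes net $B_n$, with $n$ unary functors and two variables, such that every Bayes net in main functor form with the same ground graphs uses at least $n$ variables.*

No construction that stays within the variables of $B_3$ can therefore normalize it. The argument in [1] should be read as a proof for ordered nets. Theorem 1 establishes the statement both for these and for all nets that are stratified according to the printed definition.

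### 4.2 Discussion

*The conditions on nodes are needed.* Suppose, for this paragraph only, that nodes may contain constants and repeated variables. In a net in main functor form, any ground node with functor $f$ that has a parent is an instance of $m_f$. The functors of its parents are then exactly those of the parents of $m_f$. Now take a population $\{a,b\}$ and the two nets

$$\{\,g(X) \to f(X,X),\ \ h(X) \to f(X,Y)\,\} \qquad\text{and}\qquad \{\,g(X) \to f(a),\ \ h(X) \to f(X)\,\}.$$

In the first ground graph, $f(a,a)$ has parent functors $g$ and $h$, whereas $f(a,b)$ has only $h$. In the second, the same holds for $f(a)$ and $f(b)$. So neither net has the ground graphs of a net in main functor form.

*What is preserved.* Like the original theorem, Theorem 1 asserts equality of ground graphs. The two nets may express different independence relations among their nonground nodes, as already noted in [1, Sec. 4.2]. We make no claim that they have the same model selection score.

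## 5 Conclusion and Future Work

For nets without constants or repeated variables in their nodes, the main functor form is reached by renaming each edge once. Giving each functor its own variables rules out cycles, so no levels are needed. Strictly increasing levels between different functors serve another purpose: they allow the original variables to be kept. A natural next question is how to compute the least number of variables that a main functor form of a given net requires.

## 6 Proofs

*Proof of Theorem 1.* For each functor $f$ of $B$, choose a main node $m_f = f(\mathbf{X}_f)$ whose variables occur neither in $B$ nor in any other main node. In each edge $u \to f(\boldsymbol{\tau})$ of $B$, substitute $\mathbf{X}_f$ for $\boldsymbol{\tau}$, variable by variable and at both ends, to obtain an edge $u' \to m_f$. Let $B'$ consist of the resulting edges, their ends, and all main nodes.

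Only main nodes have parents in $B'$. Each substitution is a renaming, because the variables $\mathbf{X}_f$ are new, and $B'$ has the same functors as $B$. Hence $\overline{B'} = \overline{B}$ for every database.

Suppose that $B'$ has a cycle. All its nodes have parents, so each of its edges has the form $m_g \to m_f$, with $g \neq f$ since renaming keeps the ends distinct. By construction, every variable in a parent of $m_f$ comes from $B$ or from $m_f$. No variable of $m_g$ does, so $m_g$ has no variables. Thus the whole cycle is variable-free. Its edges were therefore already edges of $B$, which is acyclic. This contradiction shows that $B'$ is a Bayes net. ∎

*Proof of Proposition 1.* Let $V$ be the finite set of variables of $B$. For a node $v$ of $B$ with functor $f$, matching the arguments of $v$ with those of $m_f$ gives a type-preserving bijection between two subsets of $V$. Extend it, type by type, to a permutation $\pi_v$ of $V$. Let $B'$ consist of the edges $\pi_v(u) \to m_f$ obtained in this way from the edges $u \to v$ of $B$, their ends, and all main nodes.

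Only variables from $V$ occur in $B'$, and only main nodes have parents. The functors are the same and each edge has been renamed, so the ground graphs are unchanged. As before, each edge of a cycle in $B'$ would have the form $m_g \to m_f$ with $g \ne f$. It comes from an edge of $B$ with the same two functors, so $level(g) < level(f)$. Levels cannot increase all the way around a cycle, so $B'$ is acyclic. ∎

*Proof of Proposition 2.* Take unary functors $f_1,\dots,f_n$ on a single type. Let $B_n$ have the edges

$$f_i(X) \to f_j(X) \quad\text{and}\quad f_j(Y) \to f_i(Y) \qquad (1 \le i < j \le n).$$

The indices increase along edges in the $X$-component and decrease in the $Y$-component, so $B_n$ is acyclic. A constant level mapping stratifies it. For the population $\{a,b\}$, its ground edges are exactly $f_i(c) \to f_j(c)$ with $i \ne j$ and $c \in \{a,b\}$.

Let $B'$ be a Bayes net in main functor form with this ground graph, and write its main nodes as $f_1(Z_1),\dots,f_n(Z_n)$. For $i \ne j$, the ground edge $f_i(a) \to f_j(a)$ is an instance of some edge $f_i(W) \to f_j(Z_j)$ of $B'$. We must have $W = Z_j$, since otherwise $f_i(b) \to f_j(a)$ would also be a ground edge. So $B'$ contains $f_i(Z_j) \to f_j(Z_j)$ and, by symmetry, $f_j(Z_i) \to f_i(Z_i)$. If $Z_i = Z_j$, these two edges form a cycle. Hence $Z_1,\dots,Z_n$ are distinct. ∎
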